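# Constant-Factor Guarantees for a Multiple-Server Priority Queueing-Location Model with Extra Servers

Claude

*Autonomous unpublished manuscript*

This paper treats the joint location and dispatching of cooperating mobile servers on an arbitrary network. Calls are Poisson and belong to $K$ nonpreemptive priority classes, and the objective is weighted mean response time. The benchmark is the best system of $m$ servers whose dispatcher knows all future calls. We assume that the nontravel service time of a class has the same distribution at every node, with mean at least the time needed to cross the network. The conclusions are: (a) with exponential service times unaffected by travel, as in the hypercube model, a randomized polynomial-time algorithm locates $\lceil(1+\varepsilon)m\rceil$ servers per class and dispatches them online, within a factor $O(1/\varepsilon^2)$ of the benchmark at every load, (b) with general service times to which travel adds at most the mean nontravel time, $6m$ servers per class and the nearest-idle rule achieve a constant factor, (c) with fewer than $Km$ servers in all, no online dispatcher can guarantee any constant factor.

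## INTRODUCTION

Batta, Larson, and Odoni [1] added priority classes to the Stochastic Queue Median model of Berman, Larson, and Chiu [3]. They confined their analysis to one server, because it rests on a waiting time formula that has no counterpart for the M/G/$m$ queue. The emergency services that motivate their model operate fleets. In a fleet, the best home for one server depends on which of the others will be busy, and this depends in turn on the dispatching rule. Even with exponential service times, Larson's hypercube model [13] needs $2^m$ states to record which servers are busy.

Berman, Larson, and Parkan [4] formulated the location problem for a fleet as the stochastic queue $p$-median problem and gave heuristics. Later work is surveyed in [2]. Recently Hua et al. [8] have bounded the optimum of a spatial queue by means of the $p$-median problem, and have searched for locations by Bayesian optimization. Cogill and Lall [6] obtain a constant factor from medians in a model where servers are never busy. We know of no polynomial-time algorithm with a constant-factor guarantee for cooperating servers under congestion, with or without a constant factor of extra servers.

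This paper gives one. It needs neither an M/G/$m$ formula nor an assumption that servers are busy independently. Under the assumptions on service times set out in the next section, the principal results are as follows:

1. In the hypercube model with one class, $\lceil(1+\varepsilon)m\rceil$ servers can be located and dispatched in polynomial time so that the mean response time is within $O(1/\varepsilon^2)$ of the best possible with $m$ servers. The factor does not depend on the network, the load, or $m$. It holds even against a dispatcher who knows all future calls.
2. With general service times, and with limited travel time included in the service time as in [1], $6m$ servers and the nearest-idle rule give a constant factor.
3. With $K$ classes, one such fleet per class gives the same factors for arbitrary importance factors. Against this benchmark $Km$ servers are necessary, so the total of about $(1+\varepsilon)Km$ in the hypercube model is essentially the least possible.

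The proofs compare the queueing system with a static problem, in which a Poisson set of simultaneous calls is matched to the homes. Several ingredients have precedents. Serving a request by the end of an augmenting path in an auxiliary matching comes from online matching [9, 15]. The benefit of doubled capacity there was shown in [10], and random requests are treated in [7]. In those models a server, once used, never returns. Our rounding procedure begins with the usual clustering for the median problem [5]. It follows Li's work on capacitated medians [14] in granting an extra server to each group of about $1/\varepsilon$ clusters.

## FORMULATION

Let $G=(N,A)$ be a connected undirected network with $n$ nodes and positive arc lengths. Let $d$ be the shortest path distance and $L$ the largest distance between two nodes. Calls of class $k=1,\dots,K$ arrive at node $i$ in independent Poisson streams of rate $\lambda_{ik}$, and $\lambda_k=\sum_i\lambda_{ik}>0$.

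Each server has a home anywhere on $G$, and homes may coincide. A server sent from its home $z$ to a class $k$ call at node $i$ has travel time $d(z,i)/v_k$. It cannot be interrupted, and it is available at home again when its service time ends.

Each call carries an independent random variable $V\ge0$, whose distribution depends only on the class and has finite mean $w_k>0$. For a constant $\beta\ge0$ we consider two models.

* In the *general model* the service time is $V+\beta d(z,i)/v_k$, as in [1].
* In the *exponential model* $V$ is exponential and the service time is $V[1+\beta d(z,i)/(v_kw_k)]$.

Setting $\beta=0$ expresses the convention that $V$ already allows for travel. The exponential model with $\beta=0$ is the hypercube model with a queue. We assume throughout that

$$L/v_k\le w_k\quad\text{for all }k, \tag{1}$$

and we put $\gamma=\max_k\beta L/(v_kw_k)$.

A *policy* may send any idle server to any waiting call, may hold calls while servers are idle, and may randomize. It has no information about $V$ before the call is dispatched. A policy is *online* if it has no information about future calls. It is *prescient* if it may know the times, nodes, and classes of all calls from the start.

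The system starts empty. Let $R_k(H)$ be the time spent in queue during $[0,H]$ by class $k$ calls, plus the travel times of those dispatched by time $H$. With importance factors $\pi_k\ge0$, define

$$\overline{TR}=\limsup_{H\to\infty}\sum_{k=1}^K\pi_k\frac{E\,R_k(H)}{\lambda_kH}. \tag{2}$$

In steady state this is the weighted average response time of [1]. The benchmark $TR^*$ is the infimum, over all homes for $m$ servers and all prescient policies, of (2) with $\liminf$ in place of $\limsup$.

**Theorem 1.** Assume (1), and let $0<\varepsilon\le1$ and $0<\delta<1$. Define $M$ according to the following cases:

(a) exponential model: $M=\lceil(1+\varepsilon)(1+\gamma)m\rceil$;

(b) general model with $\beta=0$: $M=\lceil(2+\varepsilon)m\rceil$;

(c) general model with $\gamma\le1$: $M=6m$, and $\varepsilon=1$.

In each case a randomized algorithm chooses nodes as homes for $M$ servers per class, and an online policy, such that with probability at least $1-\delta$

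$$\overline{TR}\le C\,\varepsilon^{-2}\,TR^*,$$

where $C$ is an absolute constant. The expected running time, and the time for each dispatching decision, are polynomial in $n$, $M$, $K$, and $\log(1/\delta)$. In (b) and (c) the policy sends the nearest idle server of the class's fleet and empties the queue First-Come-First-Served (FCFS).

Arithmetic operations, exponentials, and uniform random numbers are counted at unit cost. The next three sections prove Theorem 1.

## ANALYSIS

From the viewpoint of one class, the calls of the other classes are an independent source of randomization. A benchmark policy therefore induces a prescient $m$-server policy for each class alone. The lower limit of a sum is at least the sum of the lower limits, so it suffices to prove Theorem 1 for one class, with $\delta/K$ in place of $\delta$.

We drop the index $k$ and take $v=\pi=1$. Let $\rho$ be the vector with entries $\rho_i=\lambda_iw$. We may assume that $\lambda w<m$ and that $TR^*$ is finite, since $\lambda w\ge m$ forces $TR^*=\infty$ by Lemma 1 below.

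For a vector $x$ on $N$ and $U\subseteq N$, write $x(U)=\sum_{i\in U}x_i$. For nonnegative vectors $x$ and $y$, let $f(x,y)$ be the value of the following transportation problem. Node $i$ must ship the amount $x_i$, and node $j$ may receive at most $y_j$, at unit cost $d(i,j)$. There is also an *outlet* of unlimited capacity, at unit cost $w\ge L$.

The function $f$ is convex and positively homogeneous. It is nondecreasing in $x$ and nonincreasing in $y$, and an added unit of $x$ raises it by at most $w$. For integer data it is the cost of a best matching of calls to distinct servers or to the outlet. Define

$$F(a,y)=E\,f(X,y),$$

where the $X_i$ are independent Poisson variables with means $a_i$. A set of homes on nodes is identified with an integer vector.

Let $\overline W$ be the steady-state mean wait, possibly infinite, in the FCFS M/G/$m$ queue with arrival rate $\lambda$ and service time $V$. Its value will never be needed.

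**Lemma 1.** $\overline W\le TR^*$. Also, there is an integer vector $S^*$ with $S^*(N)=m$ and

$$F(\rho,S^*)\le2\lambda w\,TR^*.$$

*Proof.* Fix homes and a prescient policy, and let $Q(t)$ be the queue length.

Since $V$ is unknown until dispatch, we may give the $j$th dispatched call the $j$th term of an independent sequence $V_1,V_2,\dots$. The $j$th dispatch comes no earlier than the $j$th arrival, and at a time when at most $m-1$ earlier services are unfinished. By induction on $j$, it comes no earlier than the $j$th start in the FCFS queue with service times $V_j$. Hence $Q(t)$ is at least the length of that queue, and Little's law gives the first claim.

For the second claim, let call $x$ arrive at time $r_x$ and be dispatched at time $s_x$ with travel time $D_x$. Let $X_t$ count, by node, the calls with $r_x\le t<r_x+V_x$. Its entries are independent Poisson variables with means $\lambda_iE\min(V,t)$, which increase to $\rho_i$. Each of these calls is waiting at time $t$, or is in service with $s_x\le t<s_x+V_x$. Match it accordingly to the outlet or to its server. The cost is at most

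$$wQ(t)+\sum_xD_x\,\mathbf 1\{s_x\le t<s_x+V_x\}.$$

As $V_x$ is independent of $(s_x,D_x)$, the expected integral of this cost over $[0,H]$ is at most $wE\,R(H)$. Moving each home to its nearest node at most doubles its distance to any node. Divide by $H$, let $H\to\infty$, and take for $S^*$ the best of the finitely many placements on nodes. ■

The next lemma trades extra servers for extra load.

**Lemma 2.** $F(\kappa a,\kappa y)\le\kappa F(a,y)$ for all $\kappa\ge1$.

*Proof.* Let $X$ be Poisson with mean $\kappa a$. Form $X'$ by keeping each call independently with probability $1/\kappa$. Then $X'$ is Poisson with mean $a$, and $E[\kappa X'\mid X]=X$. By convexity and homogeneity, $f(X,\kappa y)\le\kappa E[f(X',y)\mid X]$. ■

The remaining steps are:

(1) Choose homes that approximately minimize $F$ at an inflated load.

(2) Dispatch so that the mean travel time is bounded in terms of that value of $F$.

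(3) Compare the queueing delay with $TR^*$.

## LOCATION OF THE SERVERS

The function $F$ is convex in $y$, but its minimizer is fractional. The following theorem rounds a fractional fleet so that every set of simultaneous calls is served well in expectation. The rounding does not look at the calls.

**Theorem 2.** Let $y\ge0$ have integer total $p\ge1$, and let $\ell\ge2$ be an integer. One can generate in polynomial time a random integer vector $S$ with $S(N)\le p+\lfloor2p/\ell\rfloor$ such that

$$E\,f(X,S)\le610\,\ell\,f(X,y)\quad\text{for every integer vector }X\ge0.$$

*Proof.* See Appendix. ■

Plain sampling does not estimate $F$ in polynomial time, because $F$ may be dominated by very rare overflows. We use importance sampling in the manner of Karp and Luby [11].

### Algorithm for Choosing the Homes

The input is a load vector $a\ne0$ with $a(N)\le p$, together with $p$, $\ell$, and $\delta$. Put $p'=p+\lfloor2p/\ell\rfloor$.

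For $0\le r\le w$, join two nodes if their distance is at most $r$. Let $\mathcal U$ be the family of all sets that occur as components for some $r$. It has fewer than $2n$ members and includes $N$. Consider the pairs $(U,t)$ with $U\in\mathcal U$, $a(U)>0$, and $t\in\{0,\dots,p'\}$, and let $J$ be their number. With expectations taken under the Poisson law of mean $a$, set

$$\phi(X)=\frac1J\sum_{(U,t)}\frac{(X(U)-t)^+}{E\,(X(U)-t)^+}.$$

(1) Draw $X^1,\dots,X^s$ independently from the law with density $\phi$ relative to the Poisson law. Each draw chooses a pair $(U,t)$ uniformly, draws $X(U)$ from a one-dimensional distribution, and then draws the rest of $X$ from its conditional Poisson law.

(2) Minimize $\widehat F(y)=s^{-1}\sum_jf(X^j,y)/\phi(X^j)$ over $y\ge0$ with $y(N)=p$. This is a linear program.

(3) Round the minimizer $\lceil\log_2(2/\delta)\rceil$ times by Theorem 2. Return the outcome $S$ with the least $\widehat F(S)$.

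**Theorem 3.** For a sample size $s$ polynomial in $n$, $p$, and $\log(1/\delta)$, with probability at least $1-\delta$,

$$F(a,S)\le4880\,\ell\min_{y(N)=p}F(a,y).$$

*Proof.* Let $b_U$ be the length of the range of $r\in[0,w]$ for which $U$ is a component, and put $g(X,y)=\sum_Ub_U(X(U)-y(U))^+$. We claim that

$$g(X,y)\le f(X,y)\le n\,g(X,y). \tag{3}$$

If $U$ is a component at level $r<w$, at least $(X(U)-y(U))^+$ must leave it, on routes of cost greater than $r$. Integrating over $r$ gives the left inequality. For the right one, let $r$ increase and always place as much as possible within the current components. The amount unplaced at level $r$ is $\sum_U(X(U)-y(U))^+$, summed over those components. Whatever is placed at level $r$ travels at most $nr$, and the remainder takes the outlet. This proves (3).

Let $y(N)\le p'$. Since $X(U)$ is an integer, $(X(U)-y(U))^+$ is a fixed convex combination of two terms $(X(U)-t)^+$. It is therefore at most $J\phi(X)\,E(X(U)-y(U))^+$. By (3),

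$$0\le f(X,y)/\phi(X)\le nJ\,F(a,y).$$

As $\phi$ vanishes only where $X=0$, the estimate $\widehat F(y)$ is unbiased. By Chernoff's bounds it lies within a factor 2 of $F(a,y)$, except with probability $2e^{-s/(8nJ)}$.

Choose $s$ so that, with probability $1-\delta/2$, this holds for a minimizer $y^*$ of $F$ and for all of the at most $(n+1)^{p'}$ integer vectors of total at most $p'$. By Theorem 2 and Markov's inequality, each rounding has $\widehat F\le1220\,\ell\,\widehat F(y^*)$ with probability at least $1/2$. Some rounding succeeds with probability at least $1-\delta/2$, and the theorem follows. ∎

## DISPATCHING

Give each call a *padded* service time $V'$, with mean $w'$, which bounds its service time from any home on a node. In cases (a), (b), and (c) respectively,

$$V'=(1+\gamma)V,\qquad V'=V,\qquad V'=V+w.$$

In every case a call waits only if it finds all $M$ servers busy, and a server that becomes available takes the oldest waiting call.

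Every busy server bears a *tag*, which is a node. In (b) and (c) the tag is simply the node of the server's call, and an arriving call gets the nearest idle server. In (a) the tags are moved about as follows.

### Algorithm for Dispatching in the Exponential Model

Each dispatched server is counted as busy until $V'$ has elapsed. This is possible because $V$ is revealed when the actual service ends. The server's tag is then erased. A server that takes a waiting call is tagged with the node of that call.

A *chain* from node $i$ is a sequence of distinct servers $u_1,\dots,u_q$, of which only the last is idle. If $u_1,\dots,u_{q-1}$ bear the tags $i_1,\dots,i_{q-1}$, the cost of the chain is

$$d(i,u_1)+d(i_1,u_2)+\dots+d(i_{q-1},u_q),$$

where a server stands for its home. When a call arrives at $i$ and some server is idle:

(1) Find a cheapest chain from $i$. This is a shortest path problem.

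(2) Give the tag $i$ to $u_1$, and the tag $i_j$ to $u_{j+1}$ for each $j<q$.

(3) Send $u_q$ to the call.

Only tags are exchanged. No service is interrupted.

In a given state, let $\chi(i)$ be the cost of a cheapest chain from $i$, and let $\psi(i)$ be the distance from $i$ to the nearest idle server. Both are defined as $w$ if no server is idle, so both are always at most $w$. Let $Y$ count the tags by node, and let $B$ be the sum of the distances between the busy servers' homes and their tags.

**Lemma 3.** For homes $S$, any state, and any integer vector $Z\ge0$,

$$\sum_iZ_i\chi(i)\le f(Y+Z,S),\qquad\sum_iZ_i\psi(i)\le f(Y+Z,S)+B.$$

*Proof.* Take a best matching of the calls and tags in $Y+Z$. From each call of $Z$, go to the server matched to it. If that server is busy, go to its tag, then to the server matched to that tag, and so on. These paths are disjoint, and each ends at an idle server or at the outlet.

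A path that ends at the outlet contains a matching edge of cost $w$. Any other path is a chain, whose cost is the sum of its matching edges. This gives the first inequality. For the second, apply the triangle inequality along each path. The edges from servers to their tags add at most $B$ in total. ■

Let $\overline D$ and $\overline Q$ be the upper limits of the travel part and the queueing part of $E\,R(H)/(\lambda H)$ under our policy.

**Theorem 4.** Let $S$ be any $M$ homes on nodes, let $a_i=\lambda_iw'$ and $\eta>0$, and put

$$\Phi=\frac{F((1+\eta)a,S)}{\lambda w'}+\overline Q.$$

Then $\eta\overline D\le2\Phi$ in case (a), and $(\eta-1)\overline D\le\Phi$ in cases (b) and (c).

*Proof.* In case (a) every busy server is released at rate $1/w'$, whatever its tag. The law of the process is thus unchanged if the tag created for call $x$ has its own exponential lifetime $V'_x$, whose expiry releases the server then bearing it. With this description, in all three cases, the tag of $x$ exists only during $[s_x,s_x+V'_x)$.

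Let $X_t$ count the calls with $r_x\le t<r_x+V'_x$. It is Poisson with mean at most $a$. Call $x$ contributes to $Y_t$ but not to $X_t$ for a total time of at most its wait $s_x-r_x$. Let $Z$ be Poisson with mean $\eta a$, independent of the system. Since each extra tag raises $f$ by at most $w$,

$$\int_0^HE\,f(Y_t+Z,S)\,dt\le H\,F((1+\eta)a,S)+w\,E\!\int_0^HQ(t)\,dt. \tag{4}$$

*Case (a).* Let $P$ be the expected sum, over arrivals in $[0,H]$, of the value of $\chi$ at the call's node just before it arrives. The arrivals are Poisson and the policy is online, so

$$P=E\!\int_0^H\sum_i\lambda_i\chi_t(i)\,dt.$$

By Lemma 3, $\eta w'P$ is at most the left side of (4).

The new server-to-tag edges created for a call have total length at most its value of $\chi$. This includes a call that waits, for which $\chi=w\ge L$. By the triangle inequality, the call's travel time is at most the length of the edges created for it plus the length of the edges that its chain removes. Each edge is removed at most once, so the expected total travel is at most $2P$. Divide by $\lambda w'H$ and use $w\le w'$.

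*Cases (b) and (c).* Define $P$ in the same way with $\psi$. Each call's travel time is at most its value of $\psi$. As $V'_x$ is independent of $D_x$,

$$E\!\int_0^HB_t\,dt\le E\sum_{r_x\le H}D_xV'_x\le w'P.$$

By Lemma 3, $(\eta-1)w'P$ is at most the left side of (4), and we divide as before. ■

**Lemma 4.** In all three cases, $\overline Q\le3\,TR^*$.

*Proof.* See Appendix. ■

*Proof of Theorem 1.* Choose the parameters as follows.

| Case | $w'/w$ | $\eta$ | $\ell$ |
|---|---|---|---|
| (a) | $1+\gamma$ | $\varepsilon/2$ | $\lceil14/\varepsilon\rceil$ |
| (b) | $1$ | $1+\varepsilon/2$ | $\lceil14/\varepsilon\rceil$ |
| (c) | $2$ | $3/2$ | $10$ |

Put $\kappa=(1+\eta)w'/w$ and $p=\lceil\kappa m\rceil$. In (a) and (b) we have $p\le3.5\,mw'/w$, so $2p/\ell\le\varepsilon mw'/(2w)$. The inequality $\lceil x\rceil+\lfloor z\rfloor\le\lceil x+z\rceil$ then gives $p+\lfloor2p/\ell\rfloor\le M$. In (c), $p=5m$ and $2p/\ell=m$.

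Apply Theorem 3 to the load $\kappa\rho=(1+\eta)a$, and place any remaining servers on arbitrary nodes. By Lemmas 2 and 1,

$$F(\kappa\rho,S)\le4880\,\ell\,F(\kappa\rho,\kappa S^*)\le9760\,\ell\,(1+\eta)\,\lambda w'\,TR^*.$$

With Lemma 4 this gives $\Phi=O(1/\varepsilon)\,TR^*$. Theorem 4 gives $\overline D=O(1/\varepsilon^2)\,TR^*$, and $\overline{TR}\le\overline D+\overline Q$. ∎

## SENSITIVITY ANALYSIS WITH RESPECT TO THE NUMBER OF CLASSES

Theorem 1 provides a separate fleet for each class, and one may ask whether so many servers are needed. Classes with the same speed and the same distribution of $V$ can be merged. The price is a factor equal to the ratio of the largest to the smallest of their per-call weights $\pi_k/\lambda_k$. Without a bound on this ratio, the factor $K$ in the fleet size cannot be reduced.

**Theorem 5.** For all $m$, $K$, and $C$, there is an instance of the exponential model, with $\beta=0$ and satisfying (1), in which every placement of fewer than $Km$ servers and every online policy have $\overline{TR}>C\cdot TR^*$.

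*Proof.* See Appendix. ∎

The intuition is that a prescient dispatcher holds a routine call only when an urgent one is about to arrive. An online dispatcher can obtain the same protection only by keeping a server in reserve, and it needs one more at each level of urgency.

## NUMERICAL EXAMPLE

We illustrate the location step and the dispatching step in the hypercube model with one class.

**A.** Let $w=1$ and $m=3$. Node 1 has rate $0.5$. Nodes 2 and 3 are close together, are each at distance 1 from node 1, and have rates tending to zero.

The 3-median puts one server on each node. Then $F(\rho,S)/(\lambda w)\to0.213$, and by the proof of Lemma 1 no policy achieves a smaller mean response time from these homes. With two servers at node 1 and one at node 2, the same quantity tends to $0.033$, and letting node 1 operate as an M/M/2 queue achieves $0.067$.

**B.** Three servers have homes at positions 0, 5, and 9 on a line. The middle server is busy, with its tag at position 1, and the others are idle. A call arrives at position 5.

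The nearest idle server is the one at 9. The cheapest chain, however, runs through the middle server to the server at 0 and costs only $0+1$. The server at 0 is sent, and the two tags become 1 and 5. The busy servers are now those that a best matching of the two tags would use.

## CONCLUDING REMARK

Every guarantee proved here uses extra servers, and the constant $C$ is large. We have not determined whether exactly $m$ servers suffice for one class, or whether $(1+\varepsilon)m$ suffice for general service times. Theorem 5 relies on the prescience of the benchmark. Against the best online policy, a fleet of $O(m)$ servers might serve any number of classes. Networks in which trips are much longer than on-scene times are also outside our results.

## APPENDIX

This Appendix contains the proofs of Theorem 2, Lemma 4, and Theorem 5.

**Proof of Theorem 2.** We use one selection rule twice. Given a closed ball around each point, scan the points in order of increasing radius. Select a point if its ball is disjoint from the balls of those already selected. Every point then lies within twice its own radius of a selected point.

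*Step 1: centers.* Let $r(i)$ be the least radius for which the ball around node $i$ has $y$-mass at least $1/2$. Call the selected nodes *centers*. There are at most $2p$ of them. Let $c(i)$ be a center nearest to $i$, so that $d(i,c(i))\le2r(i)$.

Fix $X$ and an optimal shipment, divided equally among the calls at each node. A call at $i$ sends at least half of its unit on routes of cost at least $r(i)$. Hence

$$\sum_iX_i\,d(i,c(i))\le4f(X,y).$$

Let $X^\circ$ and $y^\circ$ result from moving everything at $i$ to $c(i)$. Since $d(j,c(j))\le d(i,j)+d(i,c(i))$, we have $d(c(i),c(j))\le2d(i,j)+2d(i,c(i))$. Therefore

$$f(X^\circ,y^\circ)\le10f(X,y),\qquad f(X,S)\le4f(X,y)+f(X^\circ,S). \tag{5}$$

From now on all points are centers.

*Step 2: hubs and islands.* If there are fewer than $\ell$ centers, they form a single *island* and there are no hubs. Otherwise let $R(i)$ be the least radius for which the ball around $i$ contains at least $\ell$ centers. Note that $|R(i)-R(j)|\le d(i,j)$. Call the points selected by the rule *hubs*. There are at most $\lfloor2p/\ell\rfloor$ of them.

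Link $i$ and $j$ if $d(i,j)\le\min(R(i),R(j))/(2\ell)$, and call the components *islands*. Along a link, $R$ grows by a factor of at most $1+1/(2\ell)$. A path of fewer than $\ell$ links from $i$ therefore has length less than $(\sqrt e-1)R(i)<\frac23R(i)$. If the island of $i$ had $\ell$ or more centers, then $\ell$ of them would be reached by such paths, contrary to the definition of $R(i)$. So each island has fewer than $\ell$ centers and lies within $\frac23R(i)$ of each of its members $i$.

Let $R(I)\le L$ be the least value of $R$ on island $I$. Then:

(i) Some hub is within $3R(I)$ of every point of $I$. Assign $I$ to such a hub.

(ii) Every link of $I$ is shorter than $R(I)/\ell$, since $R\le\frac53R(I)$ on $I$.

(iii) If $i\in I$ and $j\notin I$, then $R(I)\le3\ell\,d(i,j)$. Indeed, $i$ and $j$ are not linked, so $2\ell\,d(i,j)>R(i)-d(i,j)$.

For each integer $h$, join the points of an island that are at distance at most $2^h$, and call the components *$h$-clusters*. An $h$-cluster has diameter less than $\ell2^h$. It is *proper* if it is not the whole island.

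*Step 3: rounding.* Order the centers so that every cluster and every island is an interval. List the islands of each hub consecutively, in order of increasing $R(I)$. Lay the masses $y^\circ_i$ end to end on $[0,p)$ in this order. With $\theta$ uniform on $[0,1)$, open a server at the center that covers each of $\theta,\theta+1,\dots,\theta+p-1$. Call this vector $S_0$, and obtain $S$ by adding one server at each hub.

For every interval $U$, the number $S_0(U)$ is the floor or the ceiling of $y^\circ(U)$, and its mean is $y^\circ(U)$.

*Step 4: cost.* Take an optimal shipment for $(X^\circ,y^\circ)$, and let $z\le y^\circ$ be the amounts that the centers receive. Let $\mathrm{in}(U)$ and $\mathrm{out}(U)$ be the amounts that enter and leave $U$, counting the outlet as outside $U$. Then

$$z(U)\le X^\circ(U)+\mathrm{in}(U),\qquad(X^\circ(U)-y^\circ(U))^+\le\mathrm{out}(U).$$

Because $X^\circ(U)$ is an integer, $(X^\circ(U)-t)^+$ is linear in $t$ between consecutive integers. So for every cluster or island $U$, the excess $e(U)=(z(U)-S_0(U))^+$ satisfies

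$$E\,e(U)\le\mathrm{in}(U)+\mathrm{out}(U). \tag{6}$$

We now ship $z$ on to the servers of $S$. First place as much as possible in $S_0$ within single centers, and then within the $h$-clusters for increasing $h$. After its turn, a cluster $U$ has $e(U)$ unplaced. Charging $\ell2^{h+1}e(U)$ to each proper $h$-cluster $U$ pays for these moves.

If there are no hubs, nothing is left, since $S_0$ has total $p$. Otherwise take the islands of each hub in order. Every initial segment $U$ of them is an interval, so $S_0(U)+1\ge y^\circ(U)\ge z(U)$. The amount $e(I)$ left in island $I$ therefore fits in the unused capacity of the earlier islands and the hub's extra server. By (i) this costs at most $6R(I)\,e(I)$.

By (6), the expected cost of all these moves can be charged to the routes of the optimal shipment. Consider one end $i$ of a route of unit cost $t$.

* If the route crosses the boundary of a proper $h$-cluster containing $i$, then $2^h<3t$. This is immediate if its other end is in the same island or is the outlet. Otherwise some link of the island is longer than $2^h$, and (ii) and (iii) apply. These clusters thus charge at most $12\ell t$ in total per unit shipped.
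* If the route crosses the boundary of the island of $i$, that island charges at most $6R(I)\le18\ell t$.

Counting both ends, $E\,f(X^\circ,S)\le(1+60\ell)f(X^\circ,y^\circ)$. By (5), $E\,f(X,S)\le(14+600\ell)f(X,y)$, and the theorem follows. ■

**Proof of Lemma 4.** We treat the three cases in turn.

*Case (a).* Our queue is M/M/$M$ with offered load $b=(1+\gamma)\lambda w$. An M/M/$M$ queue with utilization $u=b/M$ has mean queue length

$$\frac u{1-u}\cdot\frac{\mathcal B}{1-u+u\mathcal B},\qquad\text{where}\quad\frac1{\mathcal B}=\sum_{j=0}^M\prod_{i<j}\frac{M-i}b.$$

This is increasing in $u$ and in $\mathcal B$. Since $M/b\ge m/(\lambda w)$ and $b\ge\lambda w$, we have $(M-i)/b\ge(m-i)/(\lambda w)$ for all $i\ge0$. So $u$ and $\mathcal B$ are no larger than in the M/M/$m$ queue with load $\lambda w$ (compare [16]). Hence $\overline Q\le\overline W\le TR^*$.

*Case (b).* Our queue is FCFS M/G/$M$ with service time $V$ and $M\ge m$. The coupling in Lemma 1 gives $\overline Q\le\overline W$.

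*Case (c).* Let $r_j$ be the $j$th arrival time. Consider two FCFS queues, both with arrival times $r_j/2$. The first has $2m$ servers and service times $V_j$. The second has $4m$ servers and constant service time $w$. Let $t^1_j$ and $t^2_j$ be their starting times, and put $t_j=t^1_j+t^2_j\ge r_j$.

The gaps between the $t_j$ are at least those in either queue. So at most $4m$ of the intervals $[t_j,t_j+w)$ overlap at any instant, and at most $2m$ of the intervals $[t_j+w,t_j+w+V_j)$ do. Our service times are at most $V_j+w$, and we have $6m$ servers. By induction on $j$, our policy dispatches call $j$ by time $t_j$. Its wait is thus at most the sum of its waits in the two auxiliary queues.

One policy for the first queue splits the calls at random between two groups of $m$ servers. By the coupling in Lemma 1, FCFS does no worse, so its mean wait is at most $\overline W\le TR^*$.

In the second queue, the calls in service at time $t$ are exactly those that depart during $(t,t+w]$. Its queue length therefore obeys

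$$Q(t+w)=(Q(t)+\nu_1+\nu_2-4m)^+,$$

where $\nu_1,\nu_2$ are independent Poisson variables with mean $\mu=\lambda w<m$. Put $\xi_i=(\nu_i-m)^+$. The increment is at most $\xi_1+\xi_2-2m$. We have $E\xi\le\sqrt\mu/2\le m/2$, and

$$E\xi^2=(\mu-m)E\xi+\mu P(\nu\ge m)\le E[\nu;\ \nu>m]\le(m+1)E\xi.$$

Kingman's inequality [12] states that the expected maximum of a random walk, started at 0 and with increments of mean $-c<0$ and variance $\sigma^2$, is at most $\sigma^2/(2c)$. It bounds the mean queue length by $E\xi^2/m\le2E\xi$. The arrival rate is $2\lambda$, so the mean wait is at most $E\xi/\lambda$. Finally $wE\xi\le F(\rho,S^*)$, so this is at most $2\,TR^*$ by Lemma 1. ■

**Proof of Theorem 5.** Take $m$ nodes, with an arc of length 1 between every pair, and let $v_k=w_k=1$. For small $\tau>0$, give class $k$ the rate

$$\sigma_k=\tau^{(4K)^{K-k}}$$

at each node, and the importance factor $\pi_k=\sigma_k^{-1/2}$. Class 1 is the rarest and most urgent. Implied constants below may depend on $m$, $K$, and $C$, but not on $\tau$.

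*The benchmark.* Put one server at each node, serving that node only, and let $T=\tau^{-1/8}$. When idle, the server takes the oldest call of the most urgent waiting class, unless a still more urgent call will arrive at the node within time $T$.

Consider a class $k$ call arriving at time $r$, and the maximal period around $r$ during which some call is present at its node. At every moment of this period the server is working or an arrival is due within $T$. Suppose the period has length at least $jT$. Then for some integer $j'\ge j$, the sum of $V+T$ over calls arriving within $(j'+2)T$ of $r$ is at least $j'T$. This sum, divided by $T$, has exponential moment $O(1)\,e^{O(j'\tau T)}$. As $\tau T\to0$, the period has length at least $jT$ with probability $O(e^{-j/2})$.

Hence, except with probability $O(\sigma_kT^2)$, all of the following hold:

* The period is shorter than $T^2$.
* No other call of class $k$ or a more urgent class arrives within $T^2$ of $r$.
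* No call arriving within $T^2$ of $r$ has $V>T$.

In that event the call is served at once, because a less urgent call in service at time $r$ would have started at least $T$ earlier. The mean wait of class $k$ is therefore $O(\sigma_kT^4)=O(\sigma_k^{1/2})$, and $TR^*=O(1)$.

*An online policy.* Suppose that fewer than $Km$ servers achieve $\overline{TR}\le C\cdot TR^*$. Some node has fewer than $K$ *local* servers, meaning servers with homes at distance less than $1/2$ from it. The mean response time of class $k$ is $O(\sigma_k^{1/2})$. So all but a fraction $O(\sigma_k^{1/2})$ of the class $k$ calls at this node are given a local server within time 1.

Let $p_i$ be the lower limit of the expected fraction of time during which at least $i$ local servers are busy. We claim that

$$p_i=\Omega(\sigma_K\sigma_{K-1}\cdots\sigma_{K-i+1})\quad\text{for }i=0,\dots,K.$$

The claim is trivial for $i=0$. Assume it for some $i<K$, and put $k=K-i$. The choice of rates gives $\sigma_k^{1/2}=o(p_i)$.

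Since the policy is online, class $k$ calls find at least $i$ local servers busy at rate at least $\sigma_kp_i$. With probability at least $e^{-i}$, some $i$ of those servers remain busy for a further unit of time. Dispatches of a local server that leave at least $i+1$ local servers busy thus occur at rate at least

$$\sigma_k\bigl(e^{-i}p_i-O(\sigma_k^{1/2})\bigr)=\Omega(\sigma_kp_i).$$

After each such dispatch, the dispatched server and $i$ others all remain busy for a mean time of $1/(i+1)$. An instant lies in at most one of these intervals per local server. Hence $p_{i+1}=\Omega(\sigma_kp_i)$, which proves the claim.

For small $\tau$ we obtain $p_K>0$, which is impossible with fewer than $K$ local servers. ∎
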